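# Flat Seeking Posteriors under Contaminated Gaussian Noise: A Sharp Trade-off between Radius and Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpness-aware posterior of Nguyen et al. weights a model by the largest training loss in a ball around it. It is motivated by the belief that flat regions withstand a shift between training and test data, but its theory does not compare it with the standard posterior. We make this comparison for regression with $d$ outputs, standard Gaussian noise and a small fraction $\varepsilon$ of corrupted examples, with the inner maximum computed exactly. In the location model, for a fixed full-support prior and the best loss that increases with the residual norm, the worst-case large-sample error at radius $\rho$ has order
$$\varepsilon+\frac{\varepsilon\sqrt d}{1+\rho+\sqrt\varepsilon\,d^{1/4}}.$$
At $\rho=\sqrt d$ this is the information-theoretic limit $\varepsilon$. The same limit, in total variation, is reached for deep ReLU networks when the ball is placed on the weights of an added normalized branch. In contrast, for every such loss and prior, the standard posterior of any bounded continuous network with a free output bias can be driven to an error of order $\min\{\varepsilon\sqrt d,\sqrt\varepsilon\,d^{1/4}\}$. For bounded or Lipschitz losses with no symmetry, under mild regularity, an error of order $\varepsilon\sqrt d$ remains unavoidable when $\varepsilon\le 1/(d\log ed)$.

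## 1 Introduction

A Bayesian Neural Network (BNN) combines a prior over weights with a loss that is summed over the training examples. When some examples are corrupted, the usual remedy keeps this form and changes the loss. Heavy-tailed likelihoods, density-power losses and kernel losses all limit the influence of an outlier [9, 10, 11, 12].

Flat seeking offers a different remedy. Wide minima are expected to survive a shift between the training and test losses [3, 4]. On this basis, Nguyen et al. [1] introduced the sharpness-aware posterior, which replaces the training loss by its maximum over a ball of radius $\rho$. They bounded the general loss by this maximum and reported gains for several BNN methods. Such a bound leaves the motivating question open: *is the sharpness-aware posterior more robust than a standard posterior, even when the latter may choose its loss, prior and temperature?*

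We answer this question for regression with $d$ outputs and contaminated standard Gaussian noise. The mechanism is that a maximum over a ball can turn a quadratic minimum of the general loss into a conical one, and a small shift moves the tip of a cone very little. Theorem 3.1 determines how much is gained at each radius. Theorem 3.2 gives finite-sample bounds, and Theorem 3.3 shows that changing the loss does not give the same gain. Our contributions are the following.

- **A sharp law in the radius.** In the location model, for the posterior of [1] with its Euclidean ball, we find the best large-sample error over all losses that increase with the residual norm. The upper and lower bounds match up to universal constants for every radius and dimension and all small $\varepsilon$.
- **Optimal robustness for deep networks.** For a ReLU network with $k$ parameters and depth $L$, and any input distribution, we obtain total variation error $O(\varepsilon+\sqrt{kL\log k/n})$. The ball acts on an added normalized branch, and the prior must put enough mass near the true network. The procedure does not need to know $\varepsilon$.
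- **Lower bounds for standard BNNs.** These hold in the large-sample limit for every bounded continuous architecture with a free output bias and every fixed full-support prior. For losses that increase with the residual norm, a corrupted fraction $d^{-1/2}$ already causes constant error. For general bounded or Lipschitz losses that are regular and approach their supremum at infinity, a factor $\sqrt d$ is lost whenever $\varepsilon\le1/(d\log ed)$.

The results are statistical. They concern the exact posterior, and we do not give an efficient sampler.

## 2 Related Work

### 2.1 Robust Bayesian Inference

**Loss-based posteriors:** Bissiri et al. [9] derive posteriors with additive losses from a coherence requirement. In the Gaussian location model, the density-power posterior [10], the Gaussian-kernel MMD posterior [11] and the multivariate Student likelihood all use a loss that increases with the residual norm. Marusic et al. [12] study the robustness and breakdown of loss-based posteriors.

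**Lower bounds on bias:** He and Simpson [13] showed that locally linear estimators lose a factor $\sqrt d$ as $\varepsilon\to0$. Mathieu [14] proved a bias of order $\varepsilon\sqrt d$ for a class of convex radial losses. Our bounds hold at finite $\varepsilon$ and allow nonconvex, discontinuous losses tuned to $\varepsilon$ and $d$. This matters, since such losses can beat $\varepsilon\sqrt d$. Minimax bias in scalar regression is studied in [15, 16]. The idea of giving a wrong fit stochastically smaller residuals is due to Yohai and Zamar [16]. We develop it for high-dimensional outputs and for a whole ball of fits.

**Optimal procedures:** The minimax rate $\varepsilon+\sqrt{d/n}$ for location is attained by Tukey's median [17]. Optimal robustness is also known for regression depth [18], minimum distance estimators [19], and Bayes-like distributions built from robust tests [20, 21]. The existence of optimal procedures is therefore not new. What is new is that flat seeking produces one, together with the radius it requires. Our branch plays the role of the comparison class in [18, 19].

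### 2.2 Flat Minima

The worst-case loss over a ball underlies sharpness-aware minimization (SAM) [2] and diametrical risk minimization [5]. Both come with upper bounds on the general loss. Chen et al. [7] and Baek et al. [8] explain advantages of SAM under label noise through its training dynamics, comparing it with gradient descent on the same loss. Schliserman et al. [6] show that flat minima can generalize poorly in convex problems. We are not aware of an earlier sharp rate in the radius for sharpness-aware posteriors, or of a separation from a standard posterior whose loss is optimized.

## 3 Proposed Framework

Section 3.1 fixes the setting. Section 3.2 gives the law in the radius, and Section 3.3 treats deep networks. All proofs are in the appendix. The symbols $c,C,\varepsilon_0$ denote positive universal constants.

### 3.1 Problem Setting and Motivation

Consider models $f_\theta:\mathcal X\to\mathbb R^d$. Under the clean distribution $\mathcal D$,
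$$y=f_{\theta^*}(x)+\xi,\qquad \xi\sim\gamma:=\mathcal N(0,I_d)\ \text{independent of }x .$$
For a loss $\ell$ on residuals and a training set $\mathcal S$ of size $n$, put
$$\mathcal L_{\mathcal S}(\theta)=\frac1n\sum_{i=1}^n\ell(y_i-f_\theta(x_i)),\qquad \mathcal L_{\mathcal D}(\theta)=\mathbb E_{\mathcal D}\,\ell(y-f_\theta(x)).$$
For any function $H$, write $H^\rho(\theta)=\sup_{\|\theta'-\theta\|\le\rho}H(\theta')$. Given a prior $\mathbb P$, the standard and sharpness-aware posteriors of [1] are
$$d\mathbb Q_{\mathcal S}\propto e^{-\lambda\mathcal L_{\mathcal S}}\,d\mathbb P,\qquad d\mathbb Q^{SA}_{\mathcal S}\propto e^{-\lambda\mathcal L^\rho_{\mathcal S}}\,d\mathbb P .$$

An *$\varepsilon$-noise* is a law $\nu=(1-\varepsilon)\gamma+\varepsilon A$, where $A$ is an arbitrary probability measure. Training under $\nu$ means that the training noise is i.i.d. from $\nu$, independently of the inputs.

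We call a Borel loss $\ell:\mathbb R^d\to[0,\infty)$ *admissible* if it is continuous almost everywhere, is not almost everywhere constant, grows at most polynomially, and tends to $\sup\ell\le\infty$ as $\|r\|\to\infty$. We call it *radial* if, in addition, $\ell(r)=\phi(\|r\|)$ with $\phi$ nondecreasing.

To see why the ball should help, take the *location model* $f_\theta\equiv\theta\in\mathbb R^d$ and a radial loss with values in $[0,1]$. Then $\mathcal L_{\mathcal D}(\theta)=h(\|\theta-\theta^*\|)$ for an increasing function $h$, and contamination changes the loss by at most $\varepsilon$ at every $\theta$. Since $h'(0)=0$, this change can move the minimizer far. However,
$$\mathcal L^\rho_{\mathcal D}(\theta)=h(\rho+\|\theta-\theta^*\|)$$
has the same minimizer and grows linearly around it. The displacement is now about $\varepsilon/h'(\rho)$.

### 3.2 Our Theory Development

In the location model, fix any prior with full support and any sequence $\lambda=\lambda_n\to\infty$. The *limiting error* $\mathcal E(\ell,\rho)$ is the infimum of all $b$ such that
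$$\mathbb Q^{SA}_{\mathcal S}(\|\theta-\theta^*\|>b)\to0\quad\text{in probability}$$
for every $\theta^*$ and every $\varepsilon$-noise. The case $\rho=0$ is the standard posterior.

**Theorem 3.1.** *In the location model, for all $d\ge1$, $\rho\ge0$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,B(\rho)\le\inf_{\ell\ \mathrm{radial}}\mathcal E(\ell,\rho)\le C\,B(\rho),\qquad B(\rho)=\varepsilon+\frac{\varepsilon\sqrt d}{1+\rho+\sqrt\varepsilon\,d^{1/4}} .$$
*The upper bound holds with $\ell(r)=\mathbf 1\{\|r\|^2>d+\rho^2\}$ when $\rho+\sqrt\varepsilon\,d^{1/4}\ge1$, and with $\ell(r)=\|r\|$ otherwise.*

No procedure has worst-case error below $\varepsilon$. Theorem 3.1 says that, for radial losses, flat seeking reaches this order at radius $\sqrt d$, which is one noise standard deviation per output. As $\rho\to\infty$, the spheres in the threshold loss become hyperplanes and the criterion becomes Tukey's depth.

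### 3.3 Sharpness-Aware and Standard Posteriors of Deep Networks

We measure the quality of a model by
$$\operatorname{err}(\theta)=\mathbb E_x\min\{\|f_\theta(x)-f_{\theta^*}(x)\|,1\}.$$
Up to universal constants, this is the total variation distance between the fitted and true laws of $(x,y)$.

The cone requires a ball that moves predictions equally far in every relevant direction. A Euclidean ball on all the weights of a deep network need not do so. For a fully connected ReLU network $f_\theta$, we therefore add a *normalized branch*:
$$F_{\theta,a,\omega}(x)=f_\theta(x)+a\,\mathsf n(g_\omega(x)).$$
Here $a$ is a scalar gain, and $g_\omega$ is a ReLU network with the same depth and twice the hidden widths. The normalization is $\mathsf n(z)=z/\|z\|$, with $\mathsf n(0)=e_1$.

The branch is set to zero in every sampled model, and only the branch is perturbed. Thus $\mathcal L^\rho_{\mathcal S}(\theta)$ is the supremum of the training loss of $F_{\theta,a,\omega}$ over $a^2+\|\omega\|^2\le\rho^2$, and $\mathcal L^\rho_{\mathcal D}$ is defined likewise. This is the degenerate case of the diagonal geometry in [1] in which the weights $\theta$ receive radius zero.

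**Theorem 3.2.** *Let $\ell(r)=\mathbf 1\{\|r\|^2>2d\}$ and $\rho=\sqrt d$. Consider one of the following models.*

*(a) The location model with the Euclidean ball, and $V=d$.*

*(b) The linear model $f_\theta(x)=\langle\theta,x\rangle$ with $d=1$, $x\sim\mathcal N(0,I_k)$ and the Euclidean ball, and $V=k$.*

*(c) A ReLU network of depth $L$ with $k\ge2$ parameters, any input distribution and the ball on the normalized branch, and $V=kL\log k$.*

*Put $\Gamma=\varepsilon+\sqrt{(V+\log(1/\delta))/n}$. With probability at least $1-\delta$ over a sample from $\mathcal D^n$, every training set $\mathcal S$ obtained by replacing at most $\varepsilon n$ of its examples satisfies*
$$\mathbb Q^{SA}_{\mathcal S}(\operatorname{err}>C\Gamma)\le\frac{e^{-\lambda\Gamma}}{\mathbb P(\operatorname{err}\le\Gamma)}$$
*for every prior $\mathbb P$ and every $\lambda>0$.*

The replacements may alter both inputs and labels and may depend on the whole sample. For a fixed $\theta^*$, a Gaussian prior and inputs with finite mean norm, $\log(1/\mathbb P(\operatorname{err}\le\Gamma))$ grows at most logarithmically in $n$. The usual choice $\lambda=n$ then makes the right side tend to zero. In (a) and (b), the rate $\varepsilon+\sqrt{V/n}$ is minimax when it is small [17, 18].

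For the lower bound, a *network with a free output bias* is a family $f_\theta=\bar f_\vartheta+\beta$ with $\theta=(\vartheta,\beta)$. Here $\beta\in\mathbb R^d$, the parameter $\vartheta$ ranges over a compact set, and $\bar f_\vartheta(x)$ is uniformly bounded and continuous in $\vartheta$. Its size and architecture are arbitrary.

**Theorem 3.3.** *Let $0<\varepsilon\le1/2$, and let $\ell$ be an admissible loss satisfying (a) or (b) below. There are an $\varepsilon$-noise $\nu$ and a vector $v_0$ with the following property. For every network with a free output bias, every input distribution, every $\theta^*$, every fixed full-support prior and every $\lambda_n\to\infty$, training under $\nu$ gives*
$$\mathbb Q_{\mathcal S}\big(\mathbb E_x\|f_\theta(x)-f_{\theta^*}(x)-v_0\|\ge\eta\big)\to0\quad\text{in probability, for all }\eta>0 .$$
*If the prior has a finite first moment, the Bayesian model average also converges to $f_{\theta^*}+v_0$ in this norm.*

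*(a) If $\ell$ is radial, then $\|v_0\|\ge c\min\{\varepsilon\sqrt d,\ \sqrt\varepsilon\,d^{1/4}\}$.*

*(b) If $|\ell(r)-\ell(r')|\le1+\|r-r'\|$ for all $r,r'$, then $\|v_0\|\ge c\min\{\varepsilon\sqrt d,\ 1/\Lambda\}$, where*
$$\Lambda^2=\min\Big\{d\log\frac{ed}{\varepsilon},\ \log\Big(e+\frac1\kappa\Big)\Big\},\qquad \kappa=\min_{\|w\|=1}\ \sup_v\big|\partial_w\,\mathbb E\,\ell(\xi-v)\big| .$$

Every bounded or Lipschitz loss satisfies the inequality in (b) after a rescaling, which is absorbed into $\lambda$. No symmetry, convexity or smoothness is needed. The first term in $\Lambda^2$ gives $\|v_0\|\ge c\varepsilon\sqrt d$ for all these losses when $\varepsilon\le1/(d\log ed)$. The second extends this range to $\varepsilon$ of order $1/\sqrt{d\log ed}$ when $1/\kappa$ is polynomial in $d$. For larger $\varepsilon$, we do not know whether the rate in (a) holds without radial symmetry.

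## 4 Consequences

**Separation for networks:** Take a ReLU network with bounded inputs, bounded weights, a free output bias and a fixed full-support prior. Let $\varepsilon=d^{-1/2}$ with $d$ large, and let $\lambda=n\to\infty$. The posterior of Theorem 3.2(c) has error $O(d^{-1/2})$ under every $\varepsilon$-noise. The standard posterior with any radial loss has constant error under some $\varepsilon$-noise. Neither a larger network nor model averaging removes this error.

**Which sharpness matters:** In the location model, maximizing separately for each example replaces $\phi(t)$ by $\phi(t+\rho)$. Averaging over an isotropic Gaussian perturbation replaces $\ell$ by a Gaussian convolution. Both operations give a standard posterior whose loss is radial or constant, so both obey the lower bound for $\rho=0$. The gain comes from one worst-case perturbation shared by all examples, which is the choice made in [1].

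| Posterior in the location model, best radial loss | Order of the limiting error |
|---|---|
| Standard | $\min\{\varepsilon\sqrt d,\sqrt\varepsilon\,d^{1/4}\}$ |
| Per-example or Gaussian-averaged sharpness | no smaller than the standard one |
| Sharpness-aware, $1+\sqrt\varepsilon\,d^{1/4}\le\rho\le\sqrt d$ | $\varepsilon\sqrt d/\rho$ |
| Sharpness-aware, $\rho\ge\sqrt d$ | $\varepsilon$ |

## 5 Conclusion

Under contaminated Gaussian noise, flat seeking gives robustness that a standard posterior cannot obtain from any radial loss. We determined the gain at every radius in the location model and reached the optimal dependence on $\varepsilon$ for deep ReLU networks with a normalized branch. The analysis assumes a known noise level and an exact inner maximum. It does not cover classification, one-step approximations, or a Euclidean ball on all the weights of a deep network.

## A Theoretical Development

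### A.1 All Proofs

Write $G_\nu(v)=\mathbb E_{Z\sim\nu}\,\ell(Z-v)$. Let $\gamma_t$ be the centered Gaussian with covariance $tI$, in the dimension given by context, and let $u$ be a fixed unit vector. We use two standard facts.

**Uniform law of large numbers** [22, Lemma 2.4]. Suppose that a family of functions is indexed by a compact set, has an integrable envelope, and is almost surely continuous at each fixed index. Then its mean is continuous, and its i.i.d. empirical means converge uniformly in probability.

**VC inequality** [23]. For a class of sets of VC dimension $V\ge1$, with probability at least $1-\delta$ all empirical frequencies are within $C\sqrt{(V+\log(1/\delta))/n}$ of their probabilities.

**Lemma A.1.** *Let $d\mathbb Q\propto e^{-\lambda H}d\mathbb P$. If $\inf_WH\ge\sup_UH+\eta$, then $d\mathbb Q/d\mathbb P\le e^{-\lambda\eta}/\mathbb P(U)$ on $W$.*

*Proof.* The normalizing constant is at least $\mathbb P(U)\,e^{-\lambda\sup_UH}$. ∎

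**Lemma A.2.** *Let $X_r=\|\xi+ru\|$. For each $t>0$, $\Pr(X_r>t)$ is strictly increasing in $r\ge0$. Moreover, the following hold for $0\le r_0\le r_1$.*

*(i) Put $m=(r_1^2-r_0^2)/2$ and $J(t)=\Pr(X_{r_0}\le t)-\Pr(X_{r_1}\le t)$. Then*
$$\int_0^\infty J\le\frac m{\sqrt d},\qquad\int_0^\infty|J'|\le m\sqrt{\frac2d},\qquad J(t)\le m\Big(\frac{\sqrt e\,t}{\sqrt d}\Big)^d .$$

*(ii) If $r_1\le2\sqrt d$, then $\mathbb EX_{r_1}-\mathbb EX_{r_0}\ge(r_1^2-r_0^2)/(7\sqrt d)$.*

*(iii) Put $\tau=\sqrt{d+\rho^2}$ and $h(r)=\Pr(X_r>\tau)$. For all $s\ge0$,*
$$c\min\{1,\ s(\rho+s)/\tau\}\le h(\rho+s)-h(\rho)\le\min\{1,s\}.$$

*Proof.* The variable $X_r^2$ has the law of $\chi^2_{d+2N}$, where $N$ is Poisson with mean $r^2/2$. Let $p_j$ be the density of $\chi_j^2$ and let $\mu_j=\mathbb E\chi_j$. We use the identities
$$p_{j+2}(x)=\frac xj\,p_j(x),\qquad \Pr(\chi^2_{j+2}>x)-\Pr(\chi_j^2>x)=2p_{j+2}(x),\qquad \mu_{j+2}-\mu_j=\frac{\mu_j}j,$$
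and the bounds $\sqrt{j/2}\le\mu_j\le\sqrt j$. The derivative of $\mathbb E\,a(N)$ with respect to $r^2$ is $\frac12\mathbb E[a(N+1)-a(N)]$. Strict monotonicity follows from the second identity.

(i) Couple the two Poisson variables so that their difference is an independent Poisson variable of mean $m$. Each unit increment raises the mean of $\chi_j$ by at most $1/\sqrt d$. It changes the density by $\mathbb E|\chi_j^2/j-1|\le\sqrt{2/d}$ in $L^1$. This proves the first two bounds. The two Poisson variables differ with probability at most $m$, so $J(t)\le m\Pr(\chi_d\le t)$. The third bound follows because the Gaussian density is at most $(2\pi)^{-d/2}$ and the unit ball has volume at most $(2\pi e/d)^{d/2}$.

(ii) With $K=d+2N$, the derivative of $\mathbb EX_r$ in $r^2$ is $\frac12\mathbb E[\mu_K/K]$. By Jensen's inequality, it is at least $(8(d+r^2))^{-1/2}\ge1/(7\sqrt d)$.

(iii) The upper bound holds because shifting a standard Gaussian by $s$ changes it by at most $s/\sqrt{2\pi}$ in total variation.

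For the lower bound, the derivative of $h$ in $r^2$ is $\mathbb E\,p_K(\tau^2)$, where now $K=d+2+2N$. Suppose $\rho^2\le r^2\le\rho^2+\tau$. Then $|\mathbb EK-\tau^2|\le3\tau$ and $\operatorname{Var}K\le4\tau^2$. Hence $|K-\tau^2|\le7\tau$ with probability at least $3/4$. On this event, $K\ge\max\{3,\tau^2-7\tau\}\ge c\tau^2$. Stirling's formula and $\log(x/K)\ge1-K/x$ give
$$p_K(x)\ge c\,\frac{\sqrt K}{x}\exp\Big(-\frac{(x-K)^2}{2x}\Big).$$
The derivative is therefore at least $c/\tau$ on this range of $r^2$. Integrating proves the claim. ∎

The next lemma constructs one contamination that works against all radial losses at once.

**Lemma A.3.** *Let $\varepsilon\le1/2$ and $\rho\le\sqrt d/30$, and let $s>0$ satisfy $26s(1+\rho+s)\le\varepsilon\sqrt d$. There is an $\varepsilon$-noise $\nu$ such that, for every radial loss,*
$$\sup_{\|w-su\|\le\rho}G_\nu(w)\ <\ \inf_{\langle w',u\rangle\le s/4-\rho}G_\nu(w').$$
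*All moments of $\nu$ are finite, and for $Z\sim\nu$ and each $v$ the variable $\|Z-v\|$ has no atoms.*

*Proof.* Put $b=(\rho+s)/4$, $r_0=(\rho-s/4)_+$ and $r_1=\rho+s$, and take $m$ and $J$ from Lemma A.2(i). The assumptions give $b\le\sqrt d/60$ and $m\le5sb$.

*Construction.* For $D\ge8b$, let $z_D=(D-\rho+s/4)u$. Define three measures.

- $A_1$ lives on the points $z_D$, $D\ge8b$, with density $b^{-1}\sup_{[D-b,D]}J$ in the variable $D$.
- $A_2$ has mass $8m/\sqrt d$, spread uniformly on the ball of radius $8b$ around $z_{8b}$.
- $A_3$ is the multiple of $\mathcal N(su,I_d)$ that brings the total mass to $\varepsilon$.

Since $\sup_{[D-b,D]}J\le J(D)+\int_{D-b}^D|J'|$, the mass of $A_1+A_2$ is at most
$$\frac m{\sqrt d}\Big(\frac1b+\sqrt2+8\Big)\le\frac{13s(1+\rho+s)}{\sqrt d}\le\frac\varepsilon2 .$$
Thus $A_3$ has mass at least $\varepsilon/2$. Set $\nu'=(1-\varepsilon)\gamma+A_1+A_2$ and $\nu=\nu'+A_3$. The claims about moments and atoms hold because $J$ has Gaussian tails and $A_1$ has a density on a line.

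*Geometry.* Fix $w=su+\zeta$ with $\|\zeta\|\le\rho$, and fix $w'$ as in the statement. Then $\|w\|\le r_1$ and $\|w'\|\ge r_0$. Writing $R=D-\rho-3s/4\ge\rho$, we have
$$\|z_D-w\|=\|Ru-\zeta\|\le D-3s/4,\qquad \|z_D-w'\|\ge D. \tag{1}$$
We claim that
$$\text{either}\quad\|w\|\le r_0,\qquad\text{or}\quad\|z_D-w\|\le D-b\ \text{ for all }D\ge8b. \tag{2}$$
If $\rho\le2s$, then $b\le3s/4$, and the second alternative follows from (1). Suppose $\rho>2s$. If $\langle\zeta,u\rangle\le-\rho/2$, then
$$\|w\|^2\le s^2-s\rho+\rho^2\le\rho^2-s\rho/2\le r_0^2 .$$
Otherwise, using $R\ge\rho$,
$$\|Ru-\zeta\|^2\le R^2+R\rho+\rho^2\le(R+3\rho/4)^2\le(D-b)^2 .$$
This proves (2).

*Comparison of residuals.* Let $\mathsf B(w,t)$ denote the closed ball. We show that
$$\nu'(\mathsf B(w,t))\ge\nu'(\mathsf B(w',t))\qquad\text{for all }t>0. \tag{3}$$
The volume of the intersection of two balls is nonincreasing in the distance between their centers. By (1), both $A_1$ and $A_2$ therefore give at least as much mass to $\mathsf B(w,t)$ as to $\mathsf B(w',t)$. In the first alternative of (2), so does $\gamma$, and (3) follows.

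In the second alternative, the deficit caused by $\gamma$ is at most $J(t)$. If $t\ge8b$, the points $z_D$ with $t<D\le t+b$ lie in $\mathsf B(w,t)\setminus\mathsf B(w',t)$. Their $A_1$-mass is at least $J(t)$, which proves (3) for such $t$.

Now let $t<8b$. Let $I(a)$ be the volume of the intersection of balls of radii $8b$ and $t$ whose centers are at distance $a$. Write $\mathsf v_j$ for the volume of the unit ball in $\mathbb R^j$. When the two spheres intersect,
$$-I'(a)=\mathsf v_{d-1}(t\sin\alpha)^{d-1},\qquad \cos\alpha=\frac{a^2+t^2-64b^2}{2at}.$$
For $a\in[8b-t/8,8b]\subset[7b,8b]$, we have $-1/7\le\cos\alpha\le4/7$, so $\sin\alpha\ge1/2$. (For $d=1$, the formula reads $-I'=1$ on this range.) Since $\mathsf v_d\le2\mathsf v_{d-1}$, the surplus from $A_2$ is at least
$$\frac{8m}{\sqrt d}\cdot\frac{I(7b)-I(8b)}{\mathsf v_d(8b)^d}\ \ge\ \frac m{\sqrt d}\Big(\frac t{16b}\Big)^d\ \ge\ m\Big(\frac{\sqrt e\,t}{\sqrt d}\Big)^d\ \ge\ J(t).$$
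The middle inequality uses $b\le\sqrt d/60$ and $2^d\ge\sqrt d$. This completes the proof of (3).

Because $\phi$ is nondecreasing, (3) shows that the loss integrated against $\nu'$ is no larger at $w$ than at $w'$. Finally, $\|w'-su\|\ge\rho+3s/4$, so $A_3$ contributes a gap of at least
$$\frac\varepsilon2\big[\mathbb E\phi(X_{\rho+3s/4})-\mathbb E\phi(X_\rho)\big].$$
This number is independent of $w$ and $w'$. It is positive by Lemma A.2, since $\phi$ is not constant on $(0,\infty)$. ∎

**Proof of Theorem 3.1.** Write $v=\theta-\theta^*$ and regard all losses as functions of $v$.

*Lower bound.* Two standard Gaussians whose means are $2\varepsilon$ apart have total variation distance at most $\varepsilon$. Hence $1-\varepsilon$ times the maximum of their densities has mass at most one, and they have a common $\varepsilon$-contamination. This classical argument [17] gives $\mathcal E(\ell,\rho)\ge\varepsilon$. It suffices when $\rho>\sqrt d/30$, because then $B(\rho)\le31\varepsilon$.

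Otherwise, apply Lemma A.3 with
$$s=\frac{\varepsilon\sqrt d}{26(1+\rho+\sqrt\varepsilon\,d^{1/4})}.$$
Its hypothesis holds because $s\le\sqrt\varepsilon\,d^{1/4}$. If $\|v\|\le s/4$, the point $v-\rho u$ belongs to the half-space in that lemma. Therefore
$$\inf_{\|v\|\le s/4}G^\rho_\nu(v)>G_\nu^\rho(su).$$
A monotone $\phi$ has countably many discontinuities, so the uniform law of large numbers applies on compact sets. Thus $G^\rho_\nu$ is continuous, and $\mathcal L^\rho_{\mathcal S}\to G_\nu^\rho$ locally uniformly in probability. Apply Lemma A.1 with $U$ a small neighborhood of $su$. It gives $\mathbb Q^{SA}_{\mathcal S}(\|v\|\le s/4)\to0$, so $\mathcal E(\ell,\rho)\ge\max\{\varepsilon,s/4\}\ge cB(\rho)$.

*Upper bound when $\rho+\sqrt\varepsilon\,d^{1/4}\ge1$.* For the threshold loss, $G_\gamma(v)=h(\|v\|)$ and $|G_\nu-G_\gamma|\le\varepsilon$. Euclidean balls have VC dimension $d+1$. With probability tending to one, it follows that
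$$\sup_v|\mathcal L^\rho_{\mathcal S}(v)-h(\rho+\|v\|)|\le2\varepsilon .$$
By Lemma A.1 with $U=\{\|v\|\le\varepsilon\}$, the posterior concentrates where $s=\|v\|$ satisfies $h(\rho+s)-h(\rho)<6\varepsilon$. If $\varepsilon_0$ is small enough, Lemma A.2(iii) then gives
$$s(\rho+s)\le C\varepsilon(\sqrt d+\rho).$$
Hence either $s\le2C\varepsilon$ or $s(\rho+s)\le2C\varepsilon\sqrt d$. In both cases $s=O(B(\rho))$.

*Upper bound when $\rho+\sqrt\varepsilon\,d^{1/4}<1$.* Take $\ell(r)=\|r\|$. The contribution of the clean examples converges locally uniformly to $(1-\varepsilon)\mathbb EX_{\|v\|}$. With probability tending to one, the contribution of the outliers is $2\varepsilon$-Lipschitz. Let $s=30\varepsilon\sqrt d$, and assume $\varepsilon_0\le1/30$, so that $\rho+s\le2\sqrt d$. For $\|v\|=s$, evaluate the loss at $(1+\rho/s)v$. Lemma A.2(ii) gives, uniformly in such $v$,
$$\mathcal L^\rho_{\mathcal S}(v)-\mathcal L^\rho_{\mathcal S}(0)\ge(2\rho+s)\Big(\frac s{14\sqrt d}-2\varepsilon\Big)-o_P(1).$$
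The first term is a positive constant. Since $\mathcal L^\rho_{\mathcal S}$ is convex, the gap persists for $\|v\|\ge s$. Since it is $1$-Lipschitz, Lemma A.1 applies with a small neighborhood of zero. Thus $\mathcal E(\ell,\rho)\le30\varepsilon\sqrt d\le60B(\rho)$. ∎

**Proof of Theorem 3.2.** We first show that in all three models
$$c\operatorname{err}(\theta)\le\mathcal L^\rho_{\mathcal D}(\theta)-\mathcal L^\rho_{\mathcal D}(\theta^*)\le C\operatorname{err}(\theta). \tag{4}$$

In (a), $\mathcal L^\rho_{\mathcal D}(\theta)=h(\rho+\|\theta-\theta^*\|)$. Since $\rho/\tau=1/\sqrt2$, Lemma A.2(iii) gives (4).

In (b), $\mathcal L^\rho_{\mathcal D}(\theta)=\tilde h(1+\|\theta-\theta^*\|)$, where $\tilde h(r)=\Pr((1+r^2)\xi^2>2)$. This function is bounded, increasing and Lipschitz, and its derivative is bounded below by a positive constant on $[1,2]$. Also, $\operatorname{err}(\theta)$ is within universal factors of $\min\{\|\theta-\theta^*\|,1\}$. This gives (4).

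In (c), put $\Delta=f_\theta-f_{\theta^*}$. The general loss of a perturbed model is
$$\mathbb E_xh\big(\|\Delta(x)+a\,\mathsf n(g_\omega(x))\|\big)\le\mathbb E_xh(\rho+\|\Delta(x)\|).$$
The branch can compute $\Delta$ by running the two networks in parallel. Multiply all its weights by $t>0$ and its biases in layer $j$ by $t^j$. Its output becomes $t^L\Delta$, so its normalized output is unchanged. Letting $t\downarrow0$ allows $a\uparrow\rho$ within the ball. Since $\|\Delta+a\,\mathsf n(\Delta)\|=\|\Delta\|+a$, including where $\Delta=0$, we obtain
$$\mathcal L^\rho_{\mathcal D}(\theta)=\mathbb E_xh(\rho+\|\Delta(x)\|).$$
Lemma A.2(iii) again gives (4).

Next, the loss indicators of all perturbed models have VC dimension $O(V)$. In (a) they are complements of balls, and in (b) they are unions of two half-spaces. For (c) we use the layerwise count of [25], with the fact that $M$ polynomials of degree at most $D$ in $k'$ variables have at most $(CMD)^{k'}$ sign patterns [24].

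The model with its branch has $k'=O(k)$ parameters. Fix $N$ examples. Applying the bound one layer at a time partitions the parameter space into at most $(CNkL)^{k'L}$ sets. On each set, all outputs of $f_\theta$ and $g_\omega$ are polynomials of degree at most $L$. For one example, put
$$r=y-f_\theta(x),\quad z=g_\omega(x),\quad P_1=\|r\|^2+a^2-2d,\quad P_2=2a\langle r,z\rangle .$$
Its loss is determined by the signs of
$$\|z\|^2,\quad P_1,\quad P_2,\quad P_1^2\|z\|^2-P_2^2,\quad P_1-2ar_1 .$$
These polynomials have degree $O(L)$. There are thus at most $(CNkL)^{k'(L+1)}$ loss patterns, and shattering requires $N\le CkL\log k$.

Replacing $\varepsilon n$ examples changes every training loss by at most $\varepsilon$. The VC inequality therefore gives, with probability at least $1-\delta$ and for all allowed $\mathcal S$,
$$\sup_\theta|\mathcal L^\rho_{\mathcal S}(\theta)-\mathcal L^\rho_{\mathcal D}(\theta)|\le C\Gamma .$$
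By (4), for a large enough universal $C'$, the values of $\mathcal L^\rho_{\mathcal S}$ on $\{\operatorname{err}>C'\Gamma\}$ exceed its values on $\{\operatorname{err}\le\Gamma\}$ by at least $\Gamma$. Lemma A.1 completes the proof. ∎

For losses without symmetry, residual norms can no longer be compared. We instead remove every stationary point from a neighborhood of the truth.

**Lemma A.4.** *Under the assumptions of Theorem 3.3(b), there is an $(\varepsilon/2)$-noise $\nu$, with a density and a finite first moment, such that $G_\nu$ is smooth and has no stationary point of norm at most $c\min\{\varepsilon\sqrt d,1/\Lambda\}$.*

*Proof.* **Step 1: smoothing.** We construct a probability density $\pi\ge(1-\varepsilon/4)\gamma_{1/2}$ with finite first moment such that $g=G_\pi$ is smooth and
$$\sup_v\|\nabla\partial_wg(v)\|\le C_1\Lambda\,\|\partial_wg\|_\infty<\infty\qquad\text{for all }w, \tag{5}$$
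where $C_1\ge1$ is universal.

Fix a real even Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\psi_\Omega(t)=\Omega\psi(\Omega t)$. For $a\in\{1/4,1/2\}$ and $\Omega\ge4$, the Fourier transform of $R_a=\gamma_a-\gamma_a*\psi_\Omega$ is a Gaussian smoothly cut off to frequencies above $\Omega/2$. Each of its Schwartz seminorms is exponentially small in $\Omega^2$. Fourier inversion gives
$$|R_a(t)|+|R_a'(t)|\le\frac{Ce^{-c\Omega^2}}{1+t^4}. \tag{6}$$
We give one construction for each term in the definition of $\Lambda$.

*First construction.* Let $F$ be the probability density proportional to $(\sin t/t)^4*\mathbf 1_{[0,4]}$. It is comparable to $(1+t^4)^{-1}$, and its Fourier transform is supported in $[-4,4]$. Take $\eta=\varepsilon/(4d)$ and $\Omega=C\sqrt{\log(ed/\varepsilon)}$. By (6),
$$\pi_1=\frac{\gamma_{1/2}*\psi_\Omega+\eta F}{1+\eta}\ge\frac{\gamma_{1/2}}{1+\eta}.$$
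Thus $\pi_1$ is a probability density, and $\pi=\pi_1^{\otimes d}\ge(1-\varepsilon/4)\gamma_{1/2}$.

Since $\pi_1=\pi_1*\psi_{2\Omega}$, the function $g$ is unchanged by convolution with $\psi_{2\Omega}$ in any coordinate. It is therefore smooth. Its first derivatives are bounded, because $|g(v)-g(v')|\le1+\|v-v'\|$. The same convolution identity gives $\|\partial_j\partial_wg\|_\infty\le C\Omega\|\partial_wg\|_\infty$. This is (5) with constant $C\sqrt{d\log(ed/\varepsilon)}$.

*Second construction.* Suppose $\kappa>0$, take $\pi=\gamma_{1/2}$, and let $\|w\|=1$. For $\zeta\sim\gamma_{1/4}$ and $\zeta_w=\langle\zeta,w\rangle$, Gaussian integration by parts gives
$$|\partial_wG_{\gamma_{1/4}}(v)|=4\big|\mathbb E\,\zeta_w[\ell(\zeta-v)-\ell(\zeta-\zeta_ww-v)]\big|\le4\,\mathbb E(|\zeta_w|+\zeta_w^2)\le3 .$$
Hence the restriction $H$ of $\partial_wg$ to any line has the form $H_0*\gamma_{1/4}$ with $|H_0|\le3$. Writing $H=H*\psi_\Omega+H_0*R_{1/4}$ and using (6), we get
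$$\|H'\|_\infty\le C\Omega\|\partial_wg\|_\infty+Ce^{-c\Omega^2}.$$
Moreover, $\|\partial_wg\|_\infty\ge\kappa$, because $G_\gamma=g*\gamma_{1/2}$. Taking $\Omega=C\sqrt{\log(e+1/\kappa)}$ gives (5) with constant $C\sqrt{\log(e+1/\kappa)}$. We use the better of the two constructions.

**Step 2: a vulnerable direction.** Put
$$s=\min\Big\{\frac{\varepsilon\sqrt d}{70},\ \frac1{4C_1\Lambda}\Big\},\qquad \nu_0=\pi*\gamma_{1/2}\ge(1-\varepsilon/4)\gamma .$$
If $G_{\nu_0}=g*\gamma_{1/2}$ has no stationary point in $\mathsf B(0,s)$, take $\nu=\nu_0$. Otherwise, let $v_1$ be such a point and put $\mu=\mathcal N(v_1,I_d/2)$.

By admissibility, $g<\sup\ell$ everywhere and $g\to\sup\ell$ at infinity. So $\partial_wg$ is not identically zero for any $w\ne0$, and these functions form a $d$-dimensional subspace of $L^2(\mu)$. Let $H_1,\dots,H_d$ be an orthonormal basis. The function $\sum_jH_j^2$ has mean $d$, so it is at least $d$ at some point $z$. Normalizing $\sum_jH_j(z)H_j$ gives a function $H=\partial_wg$ with
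$$\|H\|_{L^2(\mu)}=1,\qquad\|H\|_\infty\ge\sqrt d .$$
After changing the sign of $w$ if needed, choose $z_0$ with $H(z_0)\ge\|H\|_\infty/2$.

**Step 3: the contamination.** Let $\|v\|\le s$. By (5),
$$H(z_0+v)\ge\|H\|_\infty/4\ge\sqrt d/4 .$$
Stationarity at $v_1$ means $\int H\,d\mu=0$. The chi-square divergence of $\mathcal N(v,I_d/2)$ from $\mu$ is $e^{2\|v-v_1\|^2}-1$. Since $s\le1/4$, the Cauchy–Schwarz inequality gives
$$|\partial_wG_{\nu_0}(v)|\le\sqrt{e^{8s^2}-1}\le4s .$$
Take $\nu=(1-\varepsilon/4)\nu_0+(\varepsilon/4)\,\pi(\cdot+z_0)$, which is an $(\varepsilon/2)$-noise. Throughout $\mathsf B(0,s)$,
$$\partial_wG_\nu(v)\ge\frac{\varepsilon\sqrt d}{16}-4s>0 .$$
So $G_\nu$ has no stationary point in this ball. ∎

**Proof of Theorem 3.3.** In case (a), apply Lemma A.3 with $\rho=0$ and contamination $\varepsilon/2$, choosing $s$ as in the proof of Theorem 3.1. In case (b), apply Lemma A.4. We obtain an $(\varepsilon/2)$-noise $\nu_1$ such that every minimizer of $G_{\nu_1}$ has at least the claimed norm.

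In both cases, for $Z\sim\nu_1$ and each $v$, the loss is almost surely continuous at $Z-v$, and it has an integrable envelope for bounded $v$. Hence $G_{\nu_1}$ is continuous. It stays below $\sup\ell$ and tends to $\sup\ell$ at infinity, so its set $K$ of minimizers is nonempty and compact.

*Making the minimizer unique.* Let $a$ be a difference of two points of $K$ with $\|a\|=\operatorname{diam}K$. Let $\nu$ be the mixture that gives weight $1-\varepsilon/2$ to $\nu_1$ and weight $\varepsilon/2$ to its translate by $a$. This is an $\varepsilon$-noise, and
$$G_\nu(v)=(1-\varepsilon/2)G_{\nu_1}(v)+(\varepsilon/2)G_{\nu_1}(v-a).$$
Its minimizers form the nonempty set $K\cap(K+a)$. If $v$ and $v'$ both lie in this set, then $\|a\pm(v-v')\|\le\|a\|$. The parallelogram identity forces $v=v'$. Call the unique minimizer $v_0\in K$.

*Convergence of the posterior.* Under $\nu$, the expected training loss is
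$$\mathcal L(\theta)=\mathbb E_xG_\nu(f_\theta(x)-f_{\theta^*}(x))\ge G_\nu(v_0).$$
Equality holds exactly when $f_\theta=f_{\theta^*}+v_0$ almost everywhere. It is attained at the parameter $\theta_0$ obtained by adding $v_0$ to the output bias of $\theta^*$.

We first exclude large biases. Let $M$ bound $\|\bar f_\vartheta\|$, and put $\underline\ell(t)=\inf_{\|r\|\ge t}\ell(r)$. For $\|\beta\|>T$,
$$\mathcal L_{\mathcal S}(\theta)\ge\frac1n\sum_i\underline\ell(T-M-\|y_i\|).$$
By monotone convergence, the mean of the right side tends to $\sup\ell>G_\nu(v_0)$ as $T\to\infty$. Fix $T$ so large that this mean exceeds $G_\nu(v_0)$ and the bias of $\theta_0$ has norm less than $T$.

On the compact set $\{\|\beta\|\le T\}$, the function $\mathcal L$ is continuous and $\mathcal L_{\mathcal S}\to\mathcal L$ uniformly in probability. The set
$$W=\{\theta:\mathbb E_x\|f_\theta(x)-f_{\theta^*}(x)-v_0\|\ge\eta\}$$
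is closed and contains no minimizer of $\mathcal L$. Consequently there are $\eta'>0$ and a neighborhood $U$ of $\theta_0$ such that, with probability tending to one,
$$\inf_W\mathcal L_{\mathcal S}\ge\sup_U\mathcal L_{\mathcal S}+\eta' .$$
By Lemma A.1, $d\mathbb Q_{\mathcal S}/d\mathbb P\le e^{-\lambda_n\eta'}/\mathbb P(U)$ on $W$. This tends to zero, which proves the convergence of the posterior.

On the same event, the distance from the Bayesian model average to $f_{\theta^*}+v_0$ is at most
$$\eta+\frac{e^{-\lambda_n\eta'}}{\mathbb P(U)}\int\mathbb E_x\|f_\theta(x)-f_{\theta^*}(x)-v_0\|\,d\mathbb P(\theta).$$
The integral is finite when the prior has a finite first moment. Since $\eta$ is arbitrary, the model average converges as claimed. ∎
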